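\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}
\newcommand{\bk}{{\bf k}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emin}{\varepsilon_{\min}}
\newcommand{\emax}{\varepsilon_{\max}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\ar}{{\rm ar}}
\newcommand{\ha}{{\rm ha}}
\DeclareMathOperator{\diag}{diag}
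\DeclareMathOperator{\re}{Re}

\title{Discrete Curl Operators on Arbitrary Lattices without Angle Correction,
and Two-Sided Eigenvalue Bounds for Three Dimensional Dielectric Photonic Crystals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yee's scheme for a three-dimensional photonic crystal has a fast null space free solver,
because its discrete partial derivatives are diagonalized by fast Fourier transforms.
Huang et al.\ proved this on a Cartesian grid for all 14 Bravais lattices, after rounding the
lattice angles to fit the grid. The rounding can cause an error of first order in the mesh size
$h$, and they asked for a way to avoid it. We give the eigen-decomposition, and the singular value
decomposition of the discrete curl, for every lattice with no rounding. Only the wrap-around
blocks of Yee's matrices change. They become dense, but a product with the null space free matrix
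still costs $O(n\log n)$ on $n$ cells. We then relate the discrete eigenvalues to the true ones.
For a nonmagnetic crystal whose permittivity is scalar or diagonal, measurable, and bounded between
positive constants, we construct two diagonal permittivity matrices. After an explicit $O(h^2)$
shift of their reciprocals, the two discrete spectra bound the Maxwell eigenvalues from below and
from above, index by index. For each fixed band, the relative width of this enclosure tends to zero
uniformly in the Bloch vector. It is $O(h)$ for piecewise Lipschitz permittivity with disjoint
$C^2$ interfaces, and $O(h^2)$ for Lipschitz permittivity. In exact arithmetic, every complete band
gap of such a crystal can therefore be certified by finitely many null space free eigenvalue problems.
\end{abstract}

\section{Introduction}\label{sec1}

\subsection{Photonic Crystal}

A photonic crystal is a dielectric medium whose permittivity repeats along a lattice. The
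frequencies of the waves that it carries form bands, and an interval missed by all bands is a
complete band gap. In three dimensions, bands and gaps are found by computation. A useful
method has to be fast, since many Bloch vectors are needed. It should also treat the lattice
that was given, and tell how far its output can be from the true bands.

\subsection{Governing Equations}

Let $\ba_1,\ba_2,\ba_3\in\mathbb R^3$ be linearly independent lattice translation vectors. We take
the permeability to be constant. For a Bloch wave vector $2\pi\bk$, the electric field satisfies
\begin{gather}
\nabla\times\nabla\times E=\lambda\eps E,\label{eq:max}\\
E(\bx+\ba_\ell)=e^{\imath2\pi\bk\cdot\ba_\ell}E(\bx),\qquad \ell=1,2,3.\label{eq:bloch}
\end{gather}
We write $\lambda_1\le\lambda_2\le\cdots$ for the positive eigenvalues, counted with multiplicity.
Except in Theorem~\ref{thm:tensor}, the permittivity is measurable and lattice periodic, with
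\begin{equation}\label{eq:eps}
\eps=\diag(\eps_1,\eps_2,\eps_3),\qquad 0<\emin\le\eps_\ell(\bx)\le\emax,
\end{equation}
in the Cartesian coordinates of section~\ref{sec2}. Isotropic media are the case
$\eps_1=\eps_2=\eps_3$.

\subsection{Numerical Methods}

Yee's scheme \cite{yee} on $n$ cells turns \eqref{eq:max} into $C^*C\be=\lambda B\be$, where $C$ is the
discrete curl and $B$ is diagonal. About a third of the eigenvalues are zero. Huang, Hsieh, Lin and
Wang \cite{hhlw} removed them for the face-centered cubic lattice, using an eigen-decomposition
that is applied by fast Fourier transforms (FFT). Chern et al.\ \cite{chern} gave the singular
value decomposition (SVD) of $C$.

Our starting point is the extension of these results to all 14 Bravais lattices by Huang, Li, Li,
Lin, Lin and Tian \cite[Theorems 4.2--4.4]{source}. It requires three lattice offsets to be whole
numbers of grid steps, so the lattice angles are first corrected to make this true. Avoiding the
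correction is the second problem listed at the end of \cite{source}. The companion paper
\cite{companion} shortens the proofs and also replaces the offsets by integers. See
\cite{jcam,fame} for the later development of this method.

Another way to keep the lattice exact is to change variables. This is done in the oblique
coordinate version of the solver \cite{oblique} and in the mimetic method of Jin, Xia and Xu
\cite{jxx}; see \cite{jinxie} for anisotropic media. These methods also use the FFT, but their
derivatives are no longer the Cartesian Yee differences. We know of no guaranteed enclosure of the
$\lambda_j$ for any of the schemes mentioned so far.

Guaranteed bounds are available for other methods. The Rayleigh--Ritz method with transverse
plane waves gives upper bounds. Finite elements give enclosures \cite{bbb} and lower bounds
\cite{go} for Maxwell cavities, and a computer-assisted proof of a band gap in two dimensions
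\cite{hpw}. The recent three-dimensional gap certificate of Itin \cite{itin} concerns, as stated
there, a finite plane wave model and not Maxwell's equations.

This paper strengthens the theorem of \cite{source} in two ways.
\begin{enumerate}
\item We remove the angle correction, and with it the conditions on lengths and the case
distinctions (Theorems~\ref{thm:eig} and~\ref{thm:svd}). When no correction is needed, our curl
matrix is that of \cite{source}. Otherwise its wrap-around blocks are dense, and
Theorem~\ref{thm:nogo} shows that short interpolation stencils cannot replace them.
\item Under \eqref{eq:eps} alone, we construct diagonal matrices $B^\ar$ and $B^\ha$ whose positive
discrete eigenvalues satisfy
\begin{equation}\label{eq:main}
\frac1{\lambda_j^\ha}-\frac54\,\emax h^2\ \le\ \frac1{\lambda_j}\ \le\
\frac1{\lambda_j^\ar}+\frac{13}{12}\,\emax h^2 .
\end{equation}
Here $h$ is the largest grid step. This holds for every lattice, every grid size, every $\bk$ and
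every discrete index $j$ (Theorem~\ref{thm:main}). Both sides converge as $h\to0$, at rates that depend
on the regularity of $\eps$ (Theorems~\ref{thm:width} and~\ref{thm:rate}).
\end{enumerate}

Several ingredients are borrowed. Interpolation across a skewed periodic boundary is used in time
domain codes \cite{skew}, and Fourier interpolation is used for fractional shifts in shearing box
simulations \cite{jyk}. Arithmetic and harmonic smoothing of $\eps$ is standard in photonics
\cite{mpb}. Comparing a difference eigenvalue with a true one through averaged trial functions goes
back to Weinberger \cite{wein}, and lower bounds of the same shape as ours appear in \cite{cg,liu}.
Primal and dual Fourier bounds for homogenized coefficients are given in \cite{vzm}. Our averaging
kernel is Bohman's \cite{bohman}. What makes \eqref{eq:main} possible is that this kernel is both
positive and band limited. Positivity gives energy inequalities with diagonal matrices, and band
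limitation makes them hold exactly on a grid that does not fit the lattice.

\subsection{Notations and Organization}

We write $\imath=\sqrt{-1}$. The symbols $^*$, $\otimes$ and $\oplus$ stand for the conjugate transpose,
the Kronecker product and the direct sum. Grid values are ordered with the first index running
fastest. The letter $c$ denotes a positive constant that may change from line to line.

Section~\ref{sec2} fixes the cell, the grid and the frequencies. Section~\ref{sec3} defines the
discrete curl, and section~\ref{sec4} diagonalizes its blocks. Section~\ref{sec5} contains the SVD
and the solver. Section~\ref{sec6} proves \eqref{eq:main} and the convergence results.
Section~\ref{sec7} gives two applications, and section~\ref{sec8} concludes.

\section{Background}\label{sec2}

\subsection{Primitive Translation Vectors}

By a QR factorization, there are Cartesian coordinates in which
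\[
\begin{bmatrix}\ba_1&\ba_2&\ba_3\end{bmatrix}
=\begin{bmatrix}l_1&a_{12}&a_{13}\\0&l_2&a_{23}\\0&0&l_3\end{bmatrix},\qquad l_1,l_2,l_3>0 .
\]
The translates of $\Omega=[0,l_1)\times[0,l_2)\times[0,l_3)$ by the lattice tile $\mathbb R^3$, as one sees
by reducing $x_3$, $x_2$, $x_1$ in turn. Choose any integers $n_1,n_2,n_3\ge2$ and put
\[
\delta_\ell=l_\ell/n_\ell,\quad h=\max_\ell\delta_\ell,\quad n=n_1n_2n_3,\quad
X=\{(p_1\delta_1,p_2\delta_2,p_3\delta_3):p_\ell=0,\dots,n_\ell-1\}.
\]
The three offsets are
\begin{equation}\label{eq:m}
m_1=a_{12}/\delta_1,\qquad m_2=a_{13}/\delta_1,\qquad m_3=a_{23}/\delta_2 .
\end{equation}
The correction in \cite{source} makes them integers. Here they are arbitrary real numbers.

\subsection{Reciprocal Lattice and Frequency Window}

Let $L^2_\bk$ be the space of locally square integrable functions, scalar or vector valued, that satisfy
\eqref{eq:bloch}. Its inner product is $(f,g)=|\Omega|^{-1}\int_\Omega g^*f$. Each $f\in L^2_\bk$ has an expansion
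\[
f=\sum_{\xi\in\Xi_\bk}\hat f(\xi)e^{\imath\xi\cdot\bx},\qquad
\Xi_\bk=\{\xi\in\mathbb R^3:\xi\cdot\ba_\ell\in2\pi(\bk\cdot\ba_\ell+\mathbb Z),\ \ell=1,2,3\},
\]
with $\|f\|^2=\sum|\hat f(\xi)|^2$. Define
\[
W=\prod_{\ell=1}^3[-\pi/\delta_\ell,\pi/\delta_\ell),\qquad \Xi_\bk^h=\Xi_\bk\cap W,\qquad
V_\bk=\{f\in L^2_\bk:\hat f=0\text{ outside }W\}.
\]
For $q=1,2,3$, let $F_q$ be the matrix with entries
$(n_1\cdots n_q)^{-1/2}e^{\imath(\xi_1x_1+\dots+\xi_qx_q)}$. Its rows are indexed by the tuples
$(x_1,\dots,x_q)$ that occur in $X$, and its columns by the tuples $(\xi_1,\dots,\xi_q)$ that occur in
$\Xi^h_\bk$. We write $T=F_3$.

\begin{lemma}\label{lem:unitary}
The set $\Xi_\bk^h$ has $n$ elements, and $F_1$, $F_2$, $T$ are unitary.
\end{lemma}

\begin{proof}
The conditions defining $\Xi_\bk$ say that
\begin{equation}\label{eq:tri}
\xi_1l_1,\qquad \xi_1a_{12}+\xi_2l_2,\qquad \xi_1a_{13}+\xi_2a_{23}+\xi_3l_3
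\end{equation}
equal $2\pi\bk\cdot\ba_1$, $2\pi\bk\cdot\ba_2$, $2\pi\bk\cdot\ba_3$ modulo $2\pi$. Once the earlier coordinates
are fixed, $\xi_\ell$ runs through an arithmetic progression with step $2\pi/l_\ell$. Exactly $n_\ell$ of its
terms lie in $[-\pi/\delta_\ell,\pi/\delta_\ell)$. This gives the count, and shows that each $F_q$ is square.

The columns have norm one. Take two different columns, and let $\ell$ be the first coordinate in which
their frequencies differ. The difference is $2\pi i/l_\ell$ for an integer $i$ with $0<|i|<n_\ell$. The
inner product of the columns then has the factor $\sum_{p=0}^{n_\ell-1}e^{\imath2\pi ip/n_\ell}=0$.
\end{proof}

For $\bs\in\mathbb R^3$ put $T(\bs)=T\diag(e^{\imath\xi\cdot\bs})$, and write
$\langle f\rangle_\bs=n^{-1}\sum_{\bx\in X}f(\bx+\bs)$ for the grid mean. Since $T(\bs)$ is unitary, any data
on $X+\bs$ have exactly one interpolant in $V_\bk$, and
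\begin{equation}\label{eq:quad}
\langle v^*u\rangle_\bs=(u,v)\quad(u,v\in V_\bk),\qquad
\langle u\rangle_\bs=(u,1)\quad(u\in V_{\bf 0}).
\end{equation}

\subsection{Variational Form of the Bands}

Let $\cD_\bk$ consist of the fields $D\in L^2_\bk$ with $\xi\cdot\hat D(\xi)=0$ for all $\xi$, and with
$\hat D(0)=0$ if $0\in\Xi_\bk$. Through $H=\nabla\times E$, the $\lambda_j$ are also the eigenvalues of
$\nabla\times\eps^{-1}\nabla\times$ on $\cD_\bk$. The form domain $H^1\cap\cD_\bk$ is compactly embedded in
$\cD_\bk$, and the curl maps it bijectively onto $\cD_\bk$. Substituting $D=\nabla\times H$ in the min-max
principle gives
\begin{equation}\label{eq:mm}
\frac1{\lambda_j}=\max_{\substack{\cU\subset\cD_\bk\\ \dim\cU=j}}\ \min_{0\ne D\in\cU}
\frac{g(D)}{(\eps^{-1}D,D)},\qquad g(D)=\sum_{\xi\ne0}\frac{|\hat D(\xi)|^2}{|\xi|^2}.
\end{equation}
The maximum is attained when $\eps^{-1}\cU$ is spanned by the first $j$ electric eigenfields.

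\section{Explicit matrix representation of the curl operator}\label{sec3}

We list the matrices first and justify them afterwards. Put $J_1=1$ and
\begin{equation}\label{eq:J}
J_2=F_1\diag\big(e^{-\imath\xi_1a_{12}}\big)F_1^*,\qquad
J_3=F_2\diag\big(e^{-\imath(\xi_1a_{13}+\xi_2a_{23})}\big)F_2^* .
\end{equation}
Let $K_\ell$ be the following matrix of $n_\ell\times n_\ell$ blocks, each of the size of $J_\ell$:
\[
K_\ell=\frac1{\delta_\ell}\begin{bmatrix}
-I&I&&\\&\ddots&\ddots&\\&&-I&I\\ e^{\imath2\pi\bk\cdot\ba_\ell}J_\ell&&&-I\end{bmatrix}.
\]
The discrete partial derivatives and the discrete curl are
\[
C_1=I_{n_2n_3}\otimes K_1,\quad C_2=I_{n_3}\otimes K_2,\quad C_3=K_3,\qquad
C=\begin{bmatrix}0&-C_3&C_2\\C_3&0&-C_1\\-C_2&C_1&0\end{bmatrix}.
\]
Apart from \eqref{eq:J}, these are the formulas of \cite[section 3]{source}. In particular, all rows that do
not cross the boundary of $\Omega$ are ordinary Yee differences.

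\begin{theorem}[Periodicity along $\ba_1$, $\ba_2$, $\ba_3$]\label{thm:per}
Let $u\in V_\bk$ be scalar, let $\bs\in\mathbb R^3$, and write
$u[p_1,p_2,p_3]=u(\bs+(p_1\delta_1,p_2\delta_2,p_3\delta_3))$. With a colon for the range $0,\dots,n_\ell-1$,
\begin{align*}
u[n_1,p_2,p_3]&=e^{\imath2\pi\bk\cdot\ba_1}\,u[0,p_2,p_3],\\
u[:,n_2,p_3]&=e^{\imath2\pi\bk\cdot\ba_2}J_2\,u[:,0,p_3],\\
\operatorname{vec}u[:,:,n_3]&=e^{\imath2\pi\bk\cdot\ba_3}J_3\operatorname{vec}u[:,:,0].
\end{align*}
No other matrices $J_2,J_3$ have this property for all $u\in V_\bk$. If $m_1,m_2,m_3$ are integers, then
$J_2,J_3$ are the weighted permutation matrices given by \eqref{eq:bloch}, as in \cite{source}.
\end{theorem}

\begin{proof}
By linearity, take $u=e^{\imath\xi\cdot\bx}$ with $\xi\in\Xi^h_\bk$. Raising the $\ell$th index from $0$ to $n_\ell$
multiplies $u$ by $e^{\imath\xi_\ell l_\ell}$. The vectors $u[:,0,p_3]$ and $\operatorname{vec}u[:,:,0]$ are nonzero
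multiples of the columns of $F_1$ and $F_2$ that belong to $\xi$. So the three identities follow from
\eqref{eq:J} and the three conditions on \eqref{eq:tri}. These columns form bases, which gives uniqueness.

If the offsets are integers, each grid point on a left side differs by a lattice vector from a grid
point on the corresponding right side. Then \eqref{eq:bloch} gives identities of the same form with weighted
permutation matrices. By uniqueness, these matrices are $J_2$ and $J_3$.
\end{proof}

One might hope to use a short interpolation formula in place of \eqref{eq:J}. The next theorem shows
that this would destroy the unitary eigen-decomposition. Let $Z=I+\delta_1K_1$ be the shift by one grid step.

\begin{theorem}\label{thm:nogo}
Replace $J_2$ by a matrix $J$ whose nonzero entries lie on $w\le n_1/2$ consecutive cyclic diagonals. If
one unitary matrix diagonalizes both $C_1$ and $C_2$, then $J$ is a unimodular multiple of an integer power of $Z$.
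\end{theorem}

\begin{proof}
Since $C_1$ and $C_2$ commute, $JZ=ZJ$. The matrix $Y=I+\delta_2K_2$ is normal, and the first diagonal blocks
of $Y^*Y$ and $YY^*$ are $J^*J$ and $I$. Hence $J$ is unitary.

The unitary matrix $Z$ has $n_1$ distinct eigenvalues. So for each integer $q$, the matrix $Z^{-q}J$ is a
polynomial in $Z$ of degree less than $n_1$. The power $Z^i$ occupies exactly the $i$th cyclic diagonal. Hence
$J=Z^qp(Z)$ for some $q$ and some polynomial $p$ of degree at most $w-1$. On the unit circle, $|p|^2-1$ is a
trigonometric polynomial of degree at most $w-1$ with $n_1>2(w-1)$ zeros, so it vanishes identically. If $p$ had
two or more terms, its lowest and highest terms would produce a nonconstant term of $|p|^2$. Thus $p$ is a
monomial.
\end{proof}

\section{Eigen-decomposition of the partial derivative operators}\label{sec4}

\begin{theorem}[Eigenpairs of $C_1$, $C_2$, $C_3$]\label{thm:eig}
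For every lattice, all $n_1,n_2,n_3\ge2$ and every $\bk\in\mathbb R^3$,
\[
C_\ell T=T\Lambda_\ell,\qquad
\Lambda_\ell=\diag\Big(\frac{e^{\imath\xi_\ell\delta_\ell}-1}{\delta_\ell}\Big)_{\xi\in\Xi^h_\bk},\qquad \ell=1,2,3.
\]
The matrix $T$ is unitary, and a product with $T$ or $T^*$ costs $O(n\log n)$ operations.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:per}, $C_\ell$ maps the samples of any $u\in V_\bk$ to the samples of its forward difference
quotient in direction $\ell$, also in the rows that cross the boundary. Taking $u=e^{\imath\xi\cdot\bx}$ gives the
eigenpairs. Unitarity is Lemma~\ref{lem:unitary}. Finally,
\[
\sqrt n\,(T{\bf q})(\bx)=\sum_{\xi_1}e^{\imath\xi_1x_1}\sum_{\xi_2}e^{\imath\xi_2x_2}\sum_{\xi_3}e^{\imath\xi_3x_3}q(\xi).
\]
For fixed earlier coordinates, $\xi_\ell$ runs through $n_\ell$ consecutive terms of a progression with step
$2\pi/l_\ell$. Each sum is therefore an FFT of length $n_\ell$ followed by a diagonal scaling, and stage $\ell$
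consists of $n/n_\ell$ such sums. For $T^*$, apply the adjoint stages in reverse order.
\end{proof}

To compare with \cite{source}, write $\xi_1l_1=2\pi(i+\bk\cdot\ba_1)$. Then
\[
\xi_2\delta_2=\frac{2\pi}{n_2}\Big(j-\frac{m_1}{n_1}i+\bk\cdot\big(\ba_2-\frac{m_1}{n_1}\ba_1\big)\Big),\qquad j\in\mathbb Z,
\]
which is the exponent of \cite[Theorem 4.2]{source} with a real $m_1$. For integer $m_1$, any $n_1$ consecutive
values of $i$ give the same set of eigenpairs. For noninteger $m_1$ they do not. The centered window $W$ is the
choice that keeps all the low frequencies of the true lattice.

\section{Singular Value Decomposition and the Fast Solver}\label{sec5}

\subsection{Singular value decomposition of the discrete curl}

Let $\bs_\ell$ be the vector of length $\delta_\ell/2$ along the $\ell$th axis, and put
$\bs'_\ell=\bs_1+\bs_2+\bs_3-\bs_\ell$. Yee's scheme stores $E_\ell$ at the edge centers $X+\bs_\ell$ and $H_\ell$ at
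the face centers $X+\bs'_\ell$. From now on we identify an edge or face vector in $\mathbb C^{3n}$ with the field
in $V_\bk$ that interpolates it at these points. For a positive definite $B$ we put
$\|\be\|_B^2=n^{-1}\be^*B\be$. By \eqref{eq:quad}, $\|\be\|_I=\|\be\|$.

Define the following functions of $\xi$, with $S_\ell=1$ when $\xi_\ell=0$:
\[
S_\ell=\frac{\sin(\xi_\ell\delta_\ell/2)}{\xi_\ell\delta_\ell/2},\quad S=\diag(S_1,S_2,S_3),\quad
S'=\diag(S_2S_3,S_1S_3,S_1S_2),\quad \sigma=S\xi .
\]
On $W$ we have $2/\pi\le S_\ell\le1$, so there $\sigma$ vanishes only at $\xi=0$. For each nonzero
$\xi\in\Xi_\bk^h$, choose a real unit vector $\bt_1\perp\sigma$ and put $\bt_2=\sigma\times\bt_1/|\sigma|$. Let $r=2n-2$
if $0\in\Xi_\bk$, and $r=2n$ otherwise.

\begin{theorem}\label{thm:svd}
Both $C$ and $C^*$ act on Fourier coefficients by $\hat u\mapsto\imath\sigma\times\hat u$. Moreover,
\[
C=P_r\Sigma_rQ_r^*
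\]
is a reduced SVD of rank $r$, to which each nonzero $\xi\in\Xi^h_\bk$ contributes the singular value $|\sigma|$
twice. The two columns of $Q_r$ are the edge vectors $n^{-1/2}\bt_1e^{\imath\xi\cdot\bx}$ and
$n^{-1/2}\bt_2e^{\imath\xi\cdot\bx}$. The two columns of $P_r$ are the face vectors
$\imath n^{-1/2}\bt_2e^{\imath\xi\cdot\bx}$ and $-\imath n^{-1/2}\bt_1e^{\imath\xi\cdot\bx}$.
\end{theorem}

\begin{proof}
We have $(e^{\imath\xi_p\delta_p}-1)/\delta_p=\imath\sigma_pe^{\imath\xi\cdot\bs_p}$. Hence Theorem~\ref{thm:eig} gives
\[
C_pT(\bs_q)=T(\bs_p+\bs_q)\diag(\imath\sigma_p)=T(\bs'_\ell)\diag(\imath\sigma_p)
\quad\text{if }\{p,q,\ell\}=\{1,2,3\}.
\]
This is the claim for $C$. The $3\times3$ matrix $\imath\sigma\times$ is Hermitian, so the claim holds for $C^*$ too.
The SVD follows from $\sigma\times\bt_1=|\sigma|\bt_2$, $\sigma\times\bt_2=-|\sigma|\bt_1$, $\sigma\times\sigma=0$ and
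\eqref{eq:quad}.
\end{proof}

As spaces of fields, the ranges of $C$ and $C^*$ are therefore both equal to
\[
\cD_\bk^h=\{\bd\in V_\bk:\ \sigma\cdot\hat\bd(\xi)=0\text{ for all }\xi,\ \text{ and }\hat\bd(0)=0\text{ if }0\in\Xi_\bk\}.
\]

\subsection{Null space free method}

The reduction of \cite{hhlw} now applies to the uncorrected lattice.

\begin{theorem}\label{thm:nf}
Let $B$ be Hermitian positive definite. The positive eigenvalues $\lambda_1(B)\le\dots\le\lambda_r(B)$ of
$C^*C\be=\lambda B\be$ are the eigenvalues of $A_r=\Sigma_rQ_r^*B^{-1}Q_r\Sigma_r$. They satisfy
\begin{equation}\label{eq:mmh}
\frac1{\lambda_j(B)}=\max_{\substack{\cU\subset\cD^h_\bk\\ \dim\cU=j}}\ \min_{0\ne\bd\in\cU}
\frac{g_h(\bd)}{\|\bd\|^2_{B^{-1}}},\qquad
g_h(\bd)=\sum_{0\ne\xi\in\Xi^h_\bk}\frac{|\hat\bd(\xi)|^2}{|\sigma|^2}.
\end{equation}
\end{theorem}

\begin{proof}
The matrix $Y=B^{-1/2}Q_r\Sigma_r$ has full column rank. We have $YY^*=B^{-1/2}C^*CB^{-1/2}$ and $Y^*Y=A_r$, which
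proves the first claim. For $\bd=Q_r\Sigma_r\by$ we have $\by^*\by=n\,g_h(\bd)$ and
$\by^*A_r\by=n\|\bd\|^2_{B^{-1}}$. So \eqref{eq:mmh} is the Courant--Fischer formula for $A_r$.
\end{proof}

Suppose that $B$ is diagonal with entries in $[\emin,\emax]$. Then a product with $A_r$ costs $O(n\log n)$. The
matrix $Q_r^*B^{-1}Q_r$, which is inverted in each inverse Lanczos step, has condition number at most
$\emax/\emin$. The blocks $J_2$ and $J_3$ are never formed. The solver thus has the same structure as in
\cite{source}.

\section{Two-Sided Bounds for the Band Structure}\label{sec6}

\subsection{Two diagonal permittivity matrices}

Bohman's kernel \cite{bohman} and its Fourier transform $\chi(\theta)=\int\varphi(t)e^{-\imath\theta t}\,dt$ are
\[
\varphi(t)=\frac{4\cos^2(\pi t/2)}{\pi^2(1-t^2)^2},\qquad
\chi(\theta)=\begin{cases}\big(1-\frac{|\theta|}\pi\big)\cos\theta+\frac1\pi\sin|\theta|,&|\theta|\le\pi,\\
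0,&|\theta|\ge\pi.\end{cases}
\]
Indeed, $\chi$ is $2/\pi$ times the convolution of $\cos\theta\cdot{\bf 1}_{|\theta|\le\pi/2}$ with itself. Thus
$\varphi$ is an even probability density. Since $\chi'(\theta)=-(1-\theta/\pi)\sin\theta$ on $[0,\pi]$,
\begin{equation}\label{eq:chi}
0\le\chi\le1,\qquad 1-\chi(\theta)\le1-\cos\theta\quad(|\theta|\le\pi),\qquad
1-\chi(\theta)\le\theta^2/2\quad(\theta\in\mathbb R).
\end{equation}

Let $\cK$ be convolution with $\prod_\ell\delta_\ell^{-1}\varphi(x_\ell/\delta_\ell)$. Its Fourier multiplier
$\beta(\xi)=\prod_\ell\chi(\xi_\ell\delta_\ell)$ vanishes outside the interior of $W$. Let $\cE_\ell$ be $\cK$ followed by
the average over a centered grid edge in direction $\ell$. Let $\cF_\ell$ be $\cK$ followed by the average over a
centered grid face normal to direction $\ell$. We let $\cE$ and $\cF$ act on the $\ell$th component of a field by
$\cE_\ell$ and $\cF_\ell$, so that
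\[
\widehat{\cE f}=\beta S\hat f,\qquad \widehat{\cF f}=\beta S'\hat f .
\]
Each of $\cK,\cE_\ell,\cF_\ell$ is convolution with an even probability density bounded by a multiple of
$\prod_\ell(1+|x_\ell|)^{-4}$. Hence each is self-adjoint, and the convolutions below are continuous functions. Each
maps $L^2_\bk$ into $V_\bk$, and maps periodic integrable functions into $V_{\bf 0}$ without changing their mean.

The arithmetic and harmonic permittivity matrices are the diagonal matrices with entries
\begin{equation}\label{eq:B}
B^\ar_\ell(\bx)=(\cF_\ell\eps_\ell)(\bx+\bs_\ell),\qquad
B^\ha_\ell(\bx)=\frac1{(\cE_\ell\eps_\ell^{-1})(\bx+\bs_\ell)},\qquad \bx\in X,\ \ \ell=1,2,3 .
\end{equation}
The entries lie in $[\emin,\emax]$ and do not depend on $\bk$. Each of the six blocks is obtained from $n$ Fourier
coefficients of $\eps_\ell$ or $\eps_\ell^{-1}$ by one product with $T(\bs_\ell)$, taken at $\bk={\bf 0}$. We put
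$\lambda_j^\ar=\lambda_j(B^\ar)$ and $\lambda_j^\ha=\lambda_j(B^\ha)$.

\subsection{The enclosure}

The first lemma compares the denominators in \eqref{eq:mm} and \eqref{eq:mmh}, and the second compares the numerators.

\begin{lemma}\label{lem:energy}
Let $\cM$ be one of $\cK,\cE_\ell,\cF_\ell$. Let $w$ be a periodic scalar or Hermitian matrix function that is bounded
and uniformly positive. For all $\bs\in\mathbb R^3$, $f\in L^2_\bk$ and $u\in V_\bk$,
\begin{align}
\big\langle(\cM f)^*(\cM w)^{-1}\cM f\big\rangle_\bs&\le(w^{-1}f,f),\label{eq:down}\\
(w\cM u,\cM u)&\le\big\langle u^*(\cM w)u\big\rangle_\bs.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
For a constant $v$ we have $2\re v^*f-v^*wv\le f^*w^{-1}f$ pointwise. Apply the positive operator $\cM$ and evaluate
on $X+\bs$, allowing a different $v$ at each grid point. The function $f^*w^{-1}f$ is periodic and integrable. So
\eqref{eq:quad} gives, for every grid function $v$,
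\[
2\re\langle v^*\cM f\rangle_\bs-\langle v^*(\cM w)v\rangle_\bs\le\langle\cM(f^*w^{-1}f)\rangle_\bs=(w^{-1}f,f).
\]
The choice $v=(\cM w)^{-1}\cM f$ gives \eqref{eq:down}. For \eqref{eq:up}, choose $v=u$ and $f=w\cM u$. By
\eqref{eq:quad}, $\langle u^*\cM f\rangle_\bs=(f,\cM u)$, and both this number and $(w^{-1}f,f)$ equal $(w\cM u,\cM u)$.
\end{proof}

\begin{lemma}\label{lem:green}
We have $\cF\cD_\bk\subset\cD^h_\bk$ and $\cE\cD^h_\bk\subset\cD_\bk$. For $D\in\cD_\bk$ and $\bd\in\cD^h_\bk$,
\begin{equation}\label{eq:green}
g_h(\cF D)\ge g(D)-\tfrac{13}{12}h^2\|D\|^2,\qquad g(\cE\bd)\ge g_h(\bd)-\tfrac54h^2\|\bd\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The inclusions follow from $\sigma\cdot S'v=S_1S_2S_3\,\xi\cdot v$ and $\xi\cdot Sv=\sigma\cdot v$.

We use repeatedly that $1-\prod c_i\le\sum(1-c_i)$ for $c_i\in[0,1]$. From $\sin^2t\ge t^2-t^4/3$ we get
$1-S_\ell^2\le\delta_\ell^2\xi_\ell^2/12$. Together with \eqref{eq:chi}, this gives for all $\xi$
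\begin{equation}\label{eq:sym1}
1-\beta^2\le h^2|\xi|^2,\qquad 1-(\beta S_1S_2S_3)^2\le\tfrac{13}{12}h^2|\xi|^2 .
\end{equation}
Since $|S_\ell|\le1$, we have $|\sigma|\le|\xi|$ and $|S'v|\ge|S_1S_2S_3|\,|v|$. As $\beta$ vanishes outside $W$,
\[
g_h(\cF D)\ge\sum_{0\ne\xi\in\Xi_\bk}(\beta S_1S_2S_3)^2\frac{|\hat D|^2}{|\xi|^2}\ge g(D)-\tfrac{13}{12}h^2\|D\|^2 .
\]

Now let $\xi\in W$ and $S_*=\min_\ell S_\ell$. For $|t|\le\pi/2$,
\[
(\sin t/t)^2\ge1-t^2/3\ge1-t^2/2+t^4/24\ge\cos t\ge0 .
\]
Hence $S_\ell^4\ge\cos^2(\xi_\ell\delta_\ell/2)=1-\delta_\ell^2\sigma_\ell^2/4$. Also
$1-\cos(\xi_\ell\delta_\ell)=\delta_\ell^2\sigma_\ell^2/2$. With \eqref{eq:chi} we obtain
\begin{equation}\label{eq:sym2}
1-\beta\le\tfrac12h^2|\sigma|^2,\qquad 1-S_*^4\le\tfrac14h^2|\sigma|^2\qquad(\xi\in W).
\end{equation}
So $1-\beta^2S_*^4\le\frac54h^2|\sigma|^2$. Since $|Sv|\ge S_*|v|$ and $|\xi|\le|\sigma|/S_*$,
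\[
g(\cE\bd)\ge\sum_{0\ne\xi\in\Xi^h_\bk}\beta^2S_*^4\frac{|\hat\bd|^2}{|\sigma|^2}\ge g_h(\bd)-\tfrac54h^2\|\bd\|^2 .\qedhere
\]
\end{proof}

\begin{theorem}[Two-sided bounds]\label{thm:main}
Assume \eqref{eq:eps}. For every lattice, all $n_1,n_2,n_3\ge2$, every $\bk\in\mathbb R^3$ and $1\le j\le r$, the
inequalities \eqref{eq:main} hold. Equivalently,
\[
L_j:=\frac{\lambda_j^\ar}{1+\frac{13}{12}\emax h^2\lambda_j^\ar}\ \le\ \lambda_j\ \le\
\frac{\lambda_j^\ha}{1-\frac54\emax h^2\lambda_j^\ha}=:U_j,
\]
where $U_j=\infty$ if its denominator is not positive.
\end{theorem}

\begin{proof}
Put $a=\lambda_j^{-1}-\frac{13}{12}\emax h^2$. We must show that $1/\lambda_j^\ar\ge a$, and may assume $a>0$. Let $\cU$ be
optimal in \eqref{eq:mm}, and let $D\in\cU$. We have $\|D\|^2\le\emax(\eps^{-1}D,D)$. Apply Lemma~\ref{lem:green}, and
then \eqref{eq:down} to each component with $\cM=\cF_\ell$, $w=\eps_\ell$, $\bs=\bs_\ell$. This gives
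\[
g_h(\cF D)\ge a\,(\eps^{-1}D,D)\ge a\,\|\cF D\|^2_{(B^\ar)^{-1}} .
\]
The first inequality shows that $\cF$ is injective on $\cU$. So $\cF\cU$ is admissible in \eqref{eq:mmh}, and
$1/\lambda_j^\ar\ge a$.

Next put $a=1/\lambda_j^\ha-\frac54\emax h^2$, and again assume $a>0$. Let $\cU$ be optimal in \eqref{eq:mmh} for $B^\ha$,
and let $\bd\in\cU$. We have $\|\bd\|^2\le\emax\|\bd\|^2_{(B^\ha)^{-1}}$. Apply Lemma~\ref{lem:green}, and then
\eqref{eq:up} with $\cM=\cE_\ell$, $w=\eps_\ell^{-1}$, $\bs=\bs_\ell$. This gives
\[
g(\cE\bd)\ge a\,\|\bd\|^2_{(B^\ha)^{-1}}\ge a\,(\eps^{-1}\cE\bd,\cE\bd).
\]
Thus $\cE\cU$ has dimension $j$, and \eqref{eq:mm} gives $1/\lambda_j\ge a$.
\end{proof}

The same argument covers full permittivity tensors, if Yee's differences are replaced by Fourier
differentiation on the unstaggered grid.

\begin{theorem}\label{thm:tensor}
Let $\eps$ be a measurable periodic Hermitian matrix function with $0<\emin I\le\eps\le\emax I$. Store all field
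components on $X$, and replace $C_\ell$ by $T\diag(\imath\xi_\ell)T^*$. Let $B^\ar$ and $B^\ha$ act at each $\bx\in X$ by the
$3\times3$ matrices $(\cK\eps)(\bx)$ and $((\cK\eps^{-1})(\bx))^{-1}$. Then \eqref{eq:main} holds for $1\le j\le r$, with both
$\frac54$ and $\frac{13}{12}$ replaced by $1$.
\end{theorem}

\begin{proof}
Formula \eqref{eq:mm} does not need $\eps$ to be diagonal. The new curl acts by $\imath\xi\times$, so
Theorems~\ref{thm:svd} and~\ref{thm:nf} hold with $\sigma=\xi$. Then $\cD_\bk^h=\cD_\bk\cap V_\bk$ and $g_h=g$. By
\eqref{eq:sym1}, $g(\cK D)\ge g(D)-h^2\|D\|^2$ on $\cD_\bk$. Repeat the proof of Theorem~\ref{thm:main} with this inequality
in place of \eqref{eq:green} and with $\cK$ in place of $\cE$ and $\cF$. Lemma~\ref{lem:energy} is now applied with
$\bs={\bf 0}$ and the matrices $w=\eps$ and $w=\eps^{-1}$.
\end{proof}

\subsection{Width of the enclosure}

We return to Yee's matrices and to \eqref{eq:eps}. Define
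\[
[f]^2=\sum_{\xi\in\Xi_\bk}\min(1,h^2|\xi|^2)\,|\hat f(\xi)|^2,\qquad
\eta=h+\sup\frac{[E]+[\eps E]}{\|E\|+\|\nabla\times E\|}.
\]
The supremum is over all $\bk$ and all nonzero $E\in L^2_\bk$ with $\nabla\times E\in L^2_\bk$ and $\nabla\cdot(\eps E)=0$. We
first bound the width in terms of $\eta^2$, and then estimate $\eta$.

\begin{lemma}\label{lem:cons}
Let $E\in L^2_\bk$ and $D=\eps E$. With $c$ depending only on $\emin$ and $\emax$,
\[
\max\big(\|\cE E\|^2_{B^\ar},\ \|\cF D\|^2_{(B^\ha)^{-1}}\big)\le(\eps E,E)+c\,([E]+[D])^2 .
\]
\end{lemma}

\begin{proof}
Let $(\cM,\cN,w,f)$ be $(\cF_\ell,\cE_\ell,\eps_\ell,E_\ell)$ or $(\cE_\ell,\cF_\ell,\eps_\ell^{-1},D_\ell)$. In either case we must
bound $\langle(\cM w)|\cN f|^2\rangle_{\bs_\ell}$. The multipliers $M,N$ of $\cM,\cN$ lie between $\beta S_1S_2S_3\ge0$ and $1$.
So \eqref{eq:sym1} gives
\[
0\le1-MN\le3\min(1,h^2|\xi|^2).
\]
For a constant $v$,
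\[
w|v|^2=w|f-v|^2-w|f|^2+2\re(\bar vwf)\le\|w\|_\infty|f-v|^2-w|f|^2+2\re(\bar vwf).
\]
Apply $\cM$, evaluate at a grid point, and take for $v$ the value of $\cN f$ at that point. Then take the grid mean
and use \eqref{eq:quad}:
\begin{align*}
\langle(\cM w)|\cN f|^2\rangle_{\bs_\ell}
&\le\|w\|_\infty\sum_\xi(1-2MN+N^2)|\hat f|^2-(wf,f)+2\re(\cM(wf),\cN f)\\
&\le2\|w\|_\infty\sum_\xi(1-MN)|\hat f|^2+(wf,f)+2\sum_\xi(1-MN)|\widehat{wf}|\,|\hat f|\\
&\le(wf,f)+6\|w\|_\infty[f]^2+6[wf][f].
\end{align*}
Summing over $\ell$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:width}
Under the assumptions of Theorem~\ref{thm:main}, with $c$ depending only on $\emin$ and $\emax$,
\[
\Big|\frac1{\lambda_j^\ar}-\frac1{\lambda_j}\Big|+\Big|\frac1{\lambda_j^\ha}-\frac1{\lambda_j}\Big|
\le c\,\eta^2\Big(1+\frac1{\lambda_j}\Big).
\]
Moreover, $U_j-L_j\le3c\,\eta^2(1+\lambda_j)\lambda_j$ whenever $c\,\eta^2(1+\lambda_j)\le\frac12$.
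\end{theorem}

\begin{proof}
Since $h\le\eta$, Theorem~\ref{thm:main} gives one side of each estimate. It remains to bound $1/\lambda_j^\ha$ from below
and $1/\lambda_j^\ar$ from above.

\smallskip\noindent{\bf Part I. The harmonic matrix.}
Let $E$ lie in the span of the first $j$ eigenfields, with $(\eps E,E)=1$, and put $D=\eps E$. Then
$\|\nabla\times E\|^2\le\lambda_j$ and $g(D)\ge1/\lambda_j$. Lemmas~\ref{lem:green} and~\ref{lem:cons} give
\[
g_h(\cF D)\ge a:=\lambda_j^{-1}-\tfrac{13}{12}\emax h^2,\qquad
\|\cF D\|^2_{(B^\ha)^{-1}}\le1+c\eta^2(1+\lambda_j).
\]
If $a>0$, the map $E\mapsto\cF D$ is injective, and \eqref{eq:mmh} gives
\[
\frac1{\lambda_j^\ha}\ge\frac a{1+c\eta^2(1+\lambda_j)}\ge a-c\eta^2\frac{1+\lambda_j}{\lambda_j}.
\]
If $a\le0$, the resulting lower bound is trivial.

\smallskip\noindent{\bf Part II. The arithmetic matrix.}
Write $B=B^\ar$, $\nu=\lambda_j^\ar$ and $\tau=\emax h^2\nu$. If $\tau\ge1$, then $1/\nu\le\emax h^2$ and we are done. So let
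$\tau<1$. On $\cD_\bk^h$ consider the quotient norm
\[
|\bb|_B=\min\{\|\be\|_B:C\be=\bb\}.
\]
Choosing the preimage in $\cD^h_\bk$ shows that $|\bb|_B^2\le\emax\,g_h(\bb)$.

Let $\be_1,\dots,\be_j$ be eigenvectors for $\lambda^\ar_1,\dots,\lambda^\ar_j$, orthonormal for $\|\cdot\|_B$. Take
$\be=\sum_iz_i\be_i$ with $\sum|z_i|^2=1$, and put $\bb=C\be$. Since $\be$ is $B$-orthogonal to the null space of $C$, we have
$|\bb|_B=1$. Since $C^*\bb=B\sum_i\lambda_i^\ar z_i\be_i$, we also have
\[
\|\bb\|^2\le\nu,\qquad \sum_\xi|\sigma|^2|\hat\bb|^2=\|C^*\bb\|^2\le\emax\nu^2 .
\]
By \eqref{eq:sym2},
\[
|\bb-\cK\bb|_B^2\le\emax\sum_{\xi\ne0}\frac{(1-\beta)^2}{|\sigma|^2}|\hat\bb|^2
\le\frac{\emax h^4}4\sum_\xi|\sigma|^2|\hat\bb|^2\le\frac{\tau^2}4 ,
\]
where the sums run over $\Xi^h_\bk$. The triangle inequality now gives
\begin{equation}\label{eq:Kb}
|\cK\bb|_B^2\ge(1-\tau/2)^2\ge1-\tau .
\end{equation}

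Define $H\in V_\bk$ by $\hat H=(S')^{-1}\hat\bb$. Then $\xi\cdot\hat H=\sigma\cdot\hat\bb/(S_1S_2S_3)=0$, so $H\in\cD_\bk$. By
\eqref{eq:sym2} and $S_*\ge2/\pi$ we have $S_*^{-4}\le1+2h^2|\sigma|^2$. Hence
\begin{equation}\label{eq:H}
\|H\|^2\le\nu(1+2\tau).
\end{equation}
Let $E\in L^2_\bk$ be the solution of $\nabla\times E=H$ that is $\eps$-orthogonal to all curl free fields. In particular
$\nabla\cdot(\eps E)=0$. The identity $(S\xi)\times(Sv)=S'(\xi\times v)$ gives $C\cE E=\cF H=\cK\bb$. So \eqref{eq:Kb} and
Lemma~\ref{lem:cons} yield
\[
1-\tau\le\|\cE E\|_B^2\le(\eps E,E)+c\eta^2\big((\eps E,E)+\|H\|^2\big).
\]
The map $\be\mapsto E$ is linear and injective on the span of $\be_1,\dots,\be_j$. By the min-max principle for
\eqref{eq:max} on the $\eps$-orthogonal complement of the curl free fields, we can choose $\be$ so that
$(\eps E,E)\le\|H\|^2/\lambda_j$. With \eqref{eq:H} we obtain
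\[
\frac1\nu-3\emax h^2=\frac{1-3\tau}\nu\le\frac{1-\tau}{\nu(1+2\tau)}\le\frac1{\lambda_j}+c\eta^2\Big(1+\frac1{\lambda_j}\Big).
\]
This proves the first claim.

For the second, enlarge $c$ to absorb the two $h^2$ shifts, and put $t=c\eta^2(1+\lambda_j)$. Then
$1/L_j\le(1+t)/\lambda_j$ and $1/U_j\ge(1-t)/\lambda_j$. For $t\le\frac12$ this gives
$U_j-L_j\le2t\lambda_j/(1-t^2)\le3t\lambda_j$.
\end{proof}

To estimate $\eta$ we use two regularity results. Both concern periodic $H^1$ solutions of
$\nabla\cdot(\eps\nabla\phi)=\nabla\cdot f$, and follow from the cited local statements by covering the torus.
\begin{itemize}
\item[(R1)] (Meyers \cite{meyers}.) There are $p\in(2,6]$ and $c$, depending only on the lattice, $\emin$ and $\emax$, such
that $\|\nabla\phi\|_{L^p}\le c(\|\nabla\phi\|+\|f\|_{L^p})$.
\item[(R2)] (\cite[Theorem 4.20]{mclean}.) Suppose that finitely many disjoint closed $C^2$ surfaces divide the torus
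into pieces, and that $\eps$ is Lipschitz up to the boundary on each piece. Then the piecewise $H^1$ norm of $\nabla\phi$
is at most a constant times the sum of $\|\nabla\phi\|$ and the piecewise $H^1$ norm of $f$.
\end{itemize}

\begin{theorem}[Rates]\label{thm:rate}
Fix the lattice and a permittivity satisfying \eqref{eq:eps}, and let $h\le1$. Put
$\omega(h)=\sup_{|\by|\le h}\|\eps(\cdot+\by)-\eps\|_{L^1(\Omega)}$. The following hold with $c$ independent of the grid.
\begin{enumerate}
\item[(a)] $\eta^2\le c\,(h^2+\omega(h)^{1-2/p})$, with $p$ from {\rm(R1)}. In particular, $\eta\to0$ as $h\to0$.
\item[(b)] If $\eps$ is as in {\rm(R2)}, then $\eta^2\le ch$.
\item[(c)] If $\eps$ is Lipschitz, then $\eta^2\le ch^2$.
\end{enumerate}
Hence, for each fixed $j$, $\sup_\bk(U_j-L_j)/\lambda_j\to0$ as $h\to0$. This supremum is $O(h)$ in case {\rm(b)} and $O(h^2)$
in case {\rm(c)}.
\end{theorem}

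\begin{proof}
Write $\Delta_\by f=f(\cdot+\by)-f$. The mean of $|e^{\imath\xi\cdot\by}-1|^2$ over the ball $|\by|\le h$ is at least a constant
times $\min(1,h^2|\xi|^2)$. So $[f]\le c\sup_{|\by|\le h}\|\Delta_\by f\|$.

Let $E$ be as in the definition of $\eta$, with $\|E\|+\|\nabla\times E\|=1$. Put $D=\eps E$ and
$R=(\Delta_\by\eps)E(\cdot+\by)$, so that $\Delta_\by D=\eps\Delta_\by E+R$. The field $\Delta_\by E$ has no coefficient at $\xi=0$.
Split it as $G+G'$, with $\hat G$ parallel and $\hat G'$ orthogonal to $\xi$. Then
$\|G'\|\le|\by|\,\|\nabla\times E\|\le|\by|$. The field $\Delta_\by D$ is divergence free, hence orthogonal to $G$. This gives
$\emin\|G\|\le\emax\|G'\|+\|R\|$, and so
\begin{equation}\label{eq:diff}
\|\Delta_\by E\|+\|\Delta_\by D\|\le c\,(|\by|+\|R\|).
\end{equation}
In case (c) we have $\|R\|\le c|\by|$, which proves that case.

The space $L^2_\bk$ depends periodically on $\bk$, so we may keep $\bk$ in a fixed bounded set. The periodic field
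$u=e^{-\imath2\pi\bk\cdot\bx}E$ then satisfies $\|u\|+\|\nabla\times u\|+\|\nabla\cdot(\eps u)\|\le c$. Write $u=u_0+\nabla\phi$, with
$\phi$ periodic and $\nabla\cdot u_0=0$. Let $v$ be the gradient of a periodic function with
$\nabla\cdot v=\nabla\cdot(\eps u)$. Fourier series show that $\|u_0\|_{H^1}+\|v\|_{H^1}+\|\nabla\phi\|\le c$. Moreover,
\[
\nabla\cdot(\eps\nabla\phi)=\nabla\cdot(v-\eps u_0).
\]
By (R1) and the embedding $H^1\subset L^6$, we get $\|E\|_{L^p}\le c$. H\"older's inequality and the boundedness of $\eps$
give $\|R\|^2\le c\,\omega(h)^{1-2/p}$ for $|\by|\le h$. With \eqref{eq:diff} this proves (a); note that $\omega(h)\to0$ by
continuity of translations in $L^1$.

In case (b), (R2) bounds the piecewise $H^1$ norm of $E$. By the trace inequality on parallel surfaces, the integral of
$|E|^2$ over the points within distance $h$ of the interfaces is at most $ch$. If $\bx+\by$ lies outside this layer and
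$|\by|\le h$, then $|\Delta_\by\eps(\bx)|\le ch$. Hence $\|R\|^2\le ch$, which proves (b).

Finally, \eqref{eq:mm} bounds $\lambda_j$ by $\emin^{-1}$ times the $j$th eigenvalue for $\eps=1$, and the latter is bounded in
$\bk$. The last claim now follows from Theorem~\ref{thm:width}.
\end{proof}

For smooth media, second order accuracy does not require the averaging \eqref{eq:B}.

\begin{corollary}\label{cor:sample}
Assume \eqref{eq:eps}, and let $\eps$ have a Lipschitz gradient. Let $B$ have the entries $\eps_\ell(\bx+\bs_\ell)$, as in
\cite{source}. Then for each fixed $j$, $\lambda_j(B)=(1+O(h^2))\lambda_j$ uniformly in $\bk$.
\end{corollary}

\begin{proof}
The density of $\cF_\ell$ is even and has second moment $O(h^2)$. By Taylor's formula, the entries of $B-B^\ar$ are
$O(h^2)$. So \eqref{eq:mmh} gives $\lambda_j(B)=(1+O(h^2))\lambda_j^\ar$. Now apply Theorems~\ref{thm:width}
and~\ref{thm:rate}(c).
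\end{proof}

\section{Applications}\label{sec7}

The two applications below are analytical. We report no numerical experiments.

\subsection{The cost of the angle correction}

Take $\eps=1$, $\bk={\bf 0}$ and
\[
\ba_1=(1,0,0),\qquad \ba_2=(\gamma,\sqrt{1-\gamma^2},0),\qquad \ba_3=(0,0,\tfrac12).
\]
The frequencies satisfy $|\xi|^2=4\pi^2(i_1^2+i_2^2-2\gamma i_1i_2)/(1-\gamma^2)+16\pi^2i_3^2$ with integers $i_1,i_2,i_3$. For
$\gamma$ near $\frac13$ this gives $\lambda_1=4\pi^2/(1-\gamma^2)$.

Let $\gamma=\frac13$, so that $\lambda_1=9\pi^2/2$, and let $n_1=n_2=n_3=N$ with $N$ not divisible by $3$. The correction in
\cite{source} keeps the lengths and moves $\gamma$ to the nearest multiple of $1/N$, which is at distance $1/(3N)$. By
Theorem~\ref{thm:svd}, the smallest positive discrete eigenvalue is the smallest nonzero $|\sigma|^2$. On the corrected
lattice it equals
\[
\frac{9\pi^2}2\pm\frac{9\pi^2}{8N}+O(N^{-2}).
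\]
With the matrices of section~\ref{sec3} it equals $9\pi^2/2+O(N^{-2})$. Removing the correction thus gains a full order,
even in vacuum.

\subsection{Certification of complete band gaps}

Call $\bk$ regular if $0\notin\Xi_\bk$. The other vectors form the lattice
$\mathcal L^*=\{\bk:\bk\cdot\ba_\ell\in\mathbb Z,\ \ell=1,2,3\}$. By Floquet--Bloch theory \cite{kuchment}, the spectrum of
\eqref{eq:max} on $\mathbb R^3$ consists of $0$ and the closure of the set of all $\lambda_j(\bk)$ with $\bk$ regular. We combine
Theorem~\ref{thm:main} with the known bound on the group velocity. The same covering idea is applied to a finite model in
\cite{itin}.

\begin{corollary}\label{cor:gap}
Assume \eqref{eq:eps}. Let $\mathcal P$ be a finite set of regular vectors such that every $\bk$ is within distance $\rho$ of
$\mathcal P+\mathcal L^*$. For $1\le j<2n$ put
\[
\alpha_-=\max_{\mathcal P}\sqrt{U_j}+\frac{2\pi\rho}{\sqrt{\emin}},\qquad
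\alpha_+=\min_{\mathcal P}\sqrt{L_{j+1}}-\frac{2\pi\rho}{\sqrt{\emin}} .
\]
If $\alpha_-<\alpha_+$, then $(\alpha_-^2,\alpha_+^2)$ contains no spectrum. Conversely, if there is a complete gap between bands
$j$ and $j+1$, then $\alpha_-^2$ and $\alpha_+^2$ converge to its endpoints as $h,\rho\to0$.
\end{corollary}

\begin{proof}
We first show that for regular $\bk$ and $\bk'$,
\begin{equation}\label{eq:lip}
\big|\sqrt{\lambda_j(\bk)}-\sqrt{\lambda_j(\bk')}\big|\le2\pi|\bk-\bk'|/\sqrt{\emin}.
\end{equation}
Put $\bz=2\pi(\bk'-\bk)$ and $d=\min\{|\xi|:\xi\in\Xi_{\bk'}\}$, and suppose that $|\bz|<d$. Let $H$ lie in the span of the first $j$
magnetic eigenfields at $\bk$. Let $H'$ be the orthogonal projection of $e^{\imath\bz\cdot\bx}H$ onto $\cD_{\bk'}$. Then
$\nabla\times H'=e^{\imath\bz\cdot\bx}(\nabla\times H+\imath\bz\times H)$. Since $(\xi+\bz)\cdot\hat H(\xi)=\bz\cdot\hat H(\xi)$, we also have
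$\|H'\|^2\ge(1-|\bz|^2/d^2)\|H\|^2$. The min-max principle gives
\[
\sqrt{\lambda_j(\bk')}\le\Big(\sqrt{\lambda_j(\bk)}+\frac{|\bz|}{\sqrt{\emin}}\Big)\Big(1-\frac{|\bz|^2}{d^2}\Big)^{-1/2}.
\]
Now join any two regular vectors by a polygonal path of regular vectors, and apply this estimate to $N$ equal pieces of
the path. As $N\to\infty$, the product of the last factors tends to $1$. Since $\mathcal L^*$ is discrete, the length of the
path can be taken arbitrarily close to $|\bk-\bk'|$. Exchanging $\bk$ and $\bk'$ completes the proof of \eqref{eq:lip}.

By \eqref{eq:lip} and Theorem~\ref{thm:main}, $\sqrt{\lambda_j(\bk)}\le\alpha_-$ and $\sqrt{\lambda_{j+1}(\bk)}\ge\alpha_+$ for all regular
$\bk$. This proves the first claim. The second follows from \eqref{eq:lip} and the uniform convergence in
Theorem~\ref{thm:rate}.
\end{proof}

\section{Concluding Remarks}\label{sec8}

We have proved the following.
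\begin{enumerate}
\item The eigen-decomposition, the SVD and the null space free method of \cite{source} hold on every lattice without
angle correction, once the wrap-around blocks are defined by \eqref{eq:J}.
\item For nonmagnetic media satisfying \eqref{eq:eps}, two null space free problems with diagonal permittivity matrices
enclose the first $r$ Maxwell eigenvalues, with explicit constants. With Fourier differentiation, the enclosure also
holds for bounded, uniformly positive Hermitian tensors.
\item Under \eqref{eq:eps}, the enclosure of each fixed band converges uniformly in $\bk$. The order is at least one for
piecewise Lipschitz media with disjoint $C^2$ interfaces, and at least two for Lipschitz media.
\end{enumerate}

Three matters are left for future work.
\begin{enumerate}
\item The bounds refer to exact discrete eigenvalues and exact Fourier coefficients of $\eps$ and $\eps^{-1}$. A
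computer-assisted proof for a particular crystal must also control the errors in these quantities.
\item For discontinuous media we prove no more than first order. A second order enclosure would probably need matrices
that use the normal to the interface.
\item Variable permeability and bi-anisotropic media are not covered.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{bbb} G. R. Barrenechea, L. Boulton, and N. Boussa\"id, Finite element eigenvalue enclosures for the Maxwell
operator, \emph{SIAM J. Sci. Comput.} 36 (2014); arXiv:1402.4911.

\bibitem{bohman} H. Bohman, Approximate Fourier analysis of distribution functions, \emph{Ark. Mat.} 4 (1960).

\bibitem{cg} C. Carstensen and J. Gedicke, Guaranteed lower bounds for eigenvalues, \emph{Math. Comp.} 83 (2014).

\bibitem{chern} R.-L. Chern, H.-E. Hsieh, T.-M. Huang, W.-W. Lin, and W. Wang, Singular value decompositions for
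single-curl operators in three-dimensional Maxwell's equations for complex media, \emph{SIAM J. Matrix Anal. Appl.} 36
(2015).

\bibitem{skew} K. ElMahgoub, F. Yang, A. Z. Elsherbeni, V. Demir, and J. Chen, FDTD analysis of periodic structures with
arbitrary skewed grid, \emph{IEEE Trans. Antennas Propag.} 58 (2010).

\bibitem{go} D. Gallistl and V. Olkhovskiy, Computational lower bounds of the Maxwell eigenvalues,
\emph{SIAM J. Numer. Anal.} 61 (2023); arXiv:2110.02605.

\bibitem{hpw} V. Hoang, M. Plum, and C. Wieners, A computer-assisted proof for photonic band gaps,
\emph{Z. Angew. Math. Phys.} 60 (2009).

\bibitem{hhlw} T.-M. Huang, H.-E. Hsieh, W.-W. Lin, and W. Wang, Eigendecomposition of the discrete double-curl operator
with application to fast eigensolver for three-dimensional photonic crystals, \emph{SIAM J. Matrix Anal. Appl.} 34
(2013).

\bibitem{source} T.-M. Huang, T. Li, W.-D. Li, J.-W. Lin, W.-W. Lin, and H. Tian, Eigenvalue problems of discrete curl
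operators on various lattices for simulating three dimensional photonic crystals, arXiv:1806.10284 (2018).

\bibitem{companion} T.-M. Huang, T. Li, W.-D. Li, J.-W. Lin, W.-W. Lin, and H. Tian, Solving three dimensional Maxwell
eigenvalue problem with fourteen Bravais lattices, arXiv:1806.10782 (2018).

\bibitem{itin} A. Itin, Packing the Bragg sphere: complete three-dimensional photonic band gaps at the refractive index
of polymers (1.55), arXiv:2611.32789 (2026).

\bibitem{jxx} C. Jin, Y. Xia, and Y. Xu, Kernel compensation method for Maxwell eigenproblem in photonic crystals with
mimetic finite difference discretizations, arXiv:2503.19379 (2025).

\bibitem{jinxie} C. Jin and H. Xie, A robust GPU-accelerated kernel compensation solver with novel discretization for
photonic crystals in anisotropic media, arXiv:2511.17107 (2025).

\bibitem{jyk} A. Johansen, A. Youdin, and H. Klahr, Zonal flows and long-lived axisymmetric pressure bumps in
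magnetorotational turbulence, \emph{Astrophys. J.} 697 (2009).

\bibitem{mpb} S. G. Johnson and J. D. Joannopoulos, Block-iterative frequency-domain methods for Maxwell's equations in a
planewave basis, \emph{Opt. Express} 8 (2001).

\bibitem{kuchment} P. Kuchment, The mathematics of photonic crystals, in \emph{Mathematical Modeling in Optical Science},
SIAM, Philadelphia, 2001.

\bibitem{oblique} T. Li, Fast algorithm and electromagnetic field behavior of 3D photonic crystals, lecture slides,
Current Developments in Mathematics and Physics, 2024.

\bibitem{liu} X. Liu, A framework of verified eigenvalue bounds for self-adjoint differential operators,
\emph{Appl. Math. Comput.} 267 (2015).

\bibitem{fame} X.-L. Lyu, T. Li, T.-M. Huang, J.-W. Lin, W.-W. Lin, and S. Wang, FAME: Fast algorithms for Maxwell's
equations for three-dimensional photonic crystals, \emph{ACM Trans. Math. Software} 47 (2021).

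\bibitem{jcam} X.-L. Lyu, T. Li, J.-W. Lin, T.-M. Huang, W.-W. Lin, and H. Tian, Solving Maxwell eigenvalue problems for
three dimensional isotropic photonic crystals with fourteen Bravais lattices, \emph{J. Comput. Appl. Math.} 410 (2022).

\bibitem{mclean} W. McLean, \emph{Strongly Elliptic Systems and Boundary Integral Equations}, Cambridge University Press,
2000.

\bibitem{meyers} N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence
equations, \emph{Ann. Scuola Norm. Sup. Pisa} (3) 17 (1963).

\bibitem{vzm} J. Vond\v{r}ejc, J. Zeman, and I. Marek, Guaranteed upper-lower bounds on homogenized properties by
FFT-based Galerkin method, \emph{Comput. Methods Appl. Mech. Engrg.} 297 (2015); arXiv:1404.3614.

\bibitem{wein} H. F. Weinberger, Lower bounds for higher eigenvalues by finite difference methods,
\emph{Pacific J. Math.} 8 (1958).

\bibitem{yee} K. S. Yee, Numerical solution of initial boundary value problems involving Maxwell's equations in isotropic
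media, \emph{IEEE Trans. Antennas Propag.} 14 (1966).

\end{thebibliography}
\end{document}
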